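# When Does a Fractional Match Become a Real One? Rounding Convex Co-Optimal Transport to Finite Covers of Bounded-Degree Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex co-optimal transport (Co-OT) is a linear program that vanishes precisely on the pairs of attributed combinatorial complexes that the Combinatorial Complex Weisfeiler–Leman (CCWL) test fails to separate. We ask what a small positive value certifies. We consider complexes with equal rank counts, at most $n$ cells and bounded incidence degree. Attributes are compared discretely and costs are normalized per cell. For every $\varepsilon>0$, we prove that a value below a suitable inverse power of $\log n$ can be rounded to finite covers of the two complexes that differ by at most $\varepsilon$ edits per cell. This controls every edit-stable message-passing network with mean readout, whatever its depth or width. We then prove that the dependence on $n$ cannot be removed. For a large absolute degree bound, we construct hypergraphs with convex Co-OT $O(1/\log n)$ and CCWL distance tending to zero, all of whose covers stay a constant number of edits per cell apart. For a large fixed degree bound and small fixed $\varepsilon$, the accuracy required of convex Co-OT is therefore $(\log n)^{-\Theta(1)}$. We do not determine the exponent.

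## 1 Introduction

Much relational data is sparse: an atom has few bonds, and a face of a mesh has few sides. Topological neural networks (TNNs) process such data by exchanging messages between the cells of a combinatorial complex (10). Their ability to separate two inputs is limited by the CCWL test (1), which extends the Weisfeiler–Leman (WL) test on graphs.

Exact indistinguishability has two classical explanations. By Tinhofer's theorem (17), two graphs are WL-equivalent if and only if a doubly stochastic matrix intertwines their adjacency matrices. By Leighton's theorem (14), connected WL-equivalent graphs have a common finite cover. The first certificate is convex, while the second matches nodes and edges one to one. Building on the WL distance (8), recent work (2) introduces a CCWL distance and a convex Co-OT distance, and proves that both vanish exactly on CCWL-equivalent complexes. It leaves their quantitative relation to TNNs open.

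We study whether the passage from the convex certificate to the combinatorial one tolerates errors: *if convex Co-OT is small, are the two complexes nearly the same, up to changes that message passing cannot see?*

The closest results do not answer this question. The tree distance characterizes message passing on dense graphs (5; 6), but in its normalization all large bounded-degree graphs are close. The bi-Lipschitz guarantees of (16) concern graphs of bounded size. The nonconvex transport relaxation of edit distance can be rounded within a factor of two (7), but it is NP-hard to compute. Optimal graph joinings (11) couple pairs of edges explicitly, whereas an approximate intertwiner supplies no such coupling.

For complexes of bounded degree with equal rank counts, in the normalization of Section 2.2, our results are the following:

- *We round convex Co-OT to nearby finite covers once its value is below an inverse power of $\log n$. This is a robust form of the Tinhofer–Leighton correspondence (Theorem 4.1).*
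- *We prove that no size-independent rounding exists above an absolute degree bound. A value of $O(1/\log n)$ is insufficient for hypergraphs, and $O(1/\sqrt{\log n})$ is insufficient for graphs viewed as vertex–edge complexes (Theorem 4.2).*
- *We bound the output gap of edit-stable TNNs with mean readout in terms of convex Co-OT and their stability constant, uniformly in depth and width (Corollary 4.4).*

## 2 Preliminaries

Logarithms are natural, $\|\cdot\|_1$ is the entrywise norm, and $a_+=\max\{a,0\}$.

### 2.1 Combinatorial complexes and the CCWL test

An attributed combinatorial complex (ACC) $\mathcal X=(X,\mathrm{rk},c)$ consists of a finite family $X$ of nonempty vertex sets, called cells, an inclusion-monotone rank function, and an attribute map. The cells of rank zero are exactly the singletons.

The *incidence graph* of $\mathcal X$ has node set $X$. It joins two cells when one contains the other and their ranks differ by one. We write $E_{\mathcal X}$ for its edge set, $A_{\mathcal X}$ for its adjacency matrix, and $N(x)$ for the neighbors of $x$. An *arc* $xx'$ is an oriented edge. The *degree* of $\mathcal X$ is the maximum degree of this graph. Two ACCs are *comparable* if they have the same number $n_r$ of cells in every rank $r$.

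Color refinement on the incidence graph is given by
$$\kappa_0(x)=(c(x),\mathrm{rk}(x)),\qquad \kappa_{t+1}(x)=\big(\kappa_t(x),\{\!\{\kappa_t(x'):x'\in N(x)\}\!\}\big).$$
CCWL uses four channels. Boundary and coboundary are the neighbors of lower and higher rank. Lower and upper adjacency are the walks of length two that return to the starting rank, recorded with their midpoints. Hence the depth-$t$ CCWL color determines $\kappa_t$ and is determined by $\kappa_{2t}$.

### 2.2 The CCWL distance and convex Co-OT

Following (2), augment each attribute by the rank, the four channel sizes, and the rank counts of the complex. We use the discrete metric: $C(x,y)$ is $1$ if the augmented attributes differ and $0$ otherwise. Let $C^\circ\le C$ be the same indicator for the original attributes.

Fix positive channel weights summing to one. The cell distances of (2) satisfy $d_0=C$ and
$$d_{t+1}(x,y)=\alpha_{id}\,d_t(x,y)+\sum_a\alpha_a W_{a,t}(x,y).\tag{1}$$
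Here $W_{a,t}$ is the Wasserstein distance between the uniform measures on channel $a$. Its ground cost is $d_t$, averaged over endpoint and midpoint in the adjacency channels. It is zero when both channels are empty, and a fixed constant when just one is. Let $D^{(t)}_{\rm CCWL}$ be the transport cost under $d_t$ between the cell distributions, which are uniform within ranks and use fixed rank weights. Then $D_{\rm CCWL}=\sup_tD^{(t)}_{\rm CCWL}$.

For comparable ACCs with $n$ cells, we choose the weights $\beta_r=n_r/n$ and $\tau_r=n_{r-1}n_r/n$ in Definition 4.1 of (2). By Appendix D.2 of that paper, convex Co-OT becomes
$$D^{\rm cvx}(\mathcal X,\mathcal Y)=\min_S\frac1n\Big(\langle C,S\rangle+\tfrac12\|A_{\mathcal X}S-SA_{\mathcal Y}\|_1\Big).\tag{2}$$
The minimum is over doubly stochastic matrices that are *rank-preserving*, meaning supported on pairs of equal rank. These weights charge cells and incidences on the same scale. With $\tau_r$ held fixed, the rank-$r$ incidence term at degree $\Delta$ would be at most $2\Delta\tau_r/\max\{n_{r-1},n_r\}$ for every pair.

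## 3 Covering distance

### 3.1 Edits between covers

For comparable ACCs with $n$ cells, a rank-preserving bijection pays one edit for each mismatched attribute and each incidence present on only one side. Let $\mathrm{ed}(\mathcal X,\mathcal Y)$ be the least number of edits, divided by $n$.

An *$s$-sheeted cover* of a graph replaces each node by a fiber of $s$ nodes and each edge by a perfect matching between fibers. An ACC covers $\mathcal X$ if its incidence graph covers that of $\mathcal X$, with ranks and attributes inherited.

**Definition 3.1** (Covering distance). *For comparable ACCs,*
$$D_{\rm cov}(\mathcal X,\mathcal Y):=\inf\ \mathrm{ed}(\widetilde{\mathcal X},\widetilde{\mathcal Y}),$$
*where $\widetilde{\mathcal X},\widetilde{\mathcal Y}$ range over finite covers of $\mathcal X,\mathcal Y$ with the same number of sheets.*

A covering map preserves every $\kappa_t$. An $s$-sheeted cover is therefore CCWL-equivalent to $s$ disjoint copies of its base, and a message-passing TNN with mean readout takes the same value on cover and base.

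### 3.2 From couplings of incidences to covers

Let $S$ be rank-preserving and doubly stochastic. Let $\gamma(xx',yy')\ge0$ be indexed by an arc of $\mathcal X$ and an arc of $\mathcal Y$. Consider the constraints
$$\sum_{y'}\gamma(xx',yy')\le S(x,y),\qquad \sum_{x}\gamma(xx',yy')\le S(x',y'),\tag{3}$$
$$\sum_{x'}\gamma(xx',yy')\le S(x,y),\qquad \sum_{y}\gamma(xx',yy')\le S(x',y'),\tag{4}$$
one for each choice of the three free cells. The *excess* $\mathrm{Ex}(S,\gamma)$ is the sum of the amounts by which they are violated.

These constraints are an inequality version of those defining a graph joining (11). The next tool adapts the familiar realization of fractional solutions by graph covers (18).

**Proposition 3.2** (Construction of covers). *For comparable ACCs with $n$ cells and all such $S,\gamma$,*
$$D_{\rm cov}(\mathcal X,\mathcal Y)\le\frac1n\Big(\langle C^\circ,S\rangle+|E_{\mathcal X}|+|E_{\mathcal Y}|-\|\gamma\|_1+\mathrm{Ex}(S,\gamma)\Big).$$

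**Proposition 3.3** (Elementary comparisons). *Let $\mathcal X,\mathcal Y$ be comparable ACCs of degree at most $\Delta$.*

1. *$D^{\rm cvx}(\mathcal X,\mathcal Y)\le(2\Delta+3)\,D_{\rm cov}(\mathcal X,\mathcal Y)$.*
2. *If $\mathcal X'\equiv_{\rm CCWL}\mathcal Y'$ are comparable with them, then $D_{\rm cov}(\mathcal X,\mathcal Y)\le\mathrm{ed}(\mathcal X,\mathcal X')+\mathrm{ed}(\mathcal Y,\mathcal Y')$.*

Both propositions are proved in Appendix A.

## 4 Relation with Convex Co-Optimal Transport

### 4.1 Rounding at polylogarithmic accuracy

Our first main result is a converse to Proposition 3.3(1).

**Theorem 4.1** (Rounding). *Let $\mathcal X,\mathcal Y$ be comparable ACCs with at most $n$ cells and degree at most $\Delta\ge1$. Put $\delta=D^{\rm cvx}(\mathcal X,\mathcal Y)$, normalized as in equation 2. For every integer $J\ge1$ and odd integer $L\ge3$,*
$$D_{\rm cov}(\mathcal X,\mathcal Y)\le 2L^J\delta+2\Delta^2\left(\frac1{\sqrt J}+\sqrt{\frac{\log n}{L}}\right).\tag{5}$$
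*In particular, if $n\ge16$ and $0<\delta<1$, then*
$$D_{\rm cov}(\mathcal X,\mathcal Y)\le 11\Delta^2\sqrt{\frac{\log\log(n/\delta)}{\log(1/\delta)}}.\tag{6}$$

The proof, in Appendix B, runs a random walk that alternates between the two complexes according to an optimal $S$. We lift the walk to arcs by a substochastic version of the Diaconis–Fill coupling (9). Every power of the lift satisfies the constraints in equation 3, but those in equation 4 can fail badly.

Two estimates repair them. A bounded supermartingale shows that, at some time scale, the failure depends mostly on a short initial segment of the walk. The entropy method for random walks (13; 4) then shows that this segment is nearly independent of the endpoint.

Ranks play no role in these estimates. The theorem therefore also holds for Tinhofer's relaxation on arbitrary attributed graphs of equal order, with covers in the usual graph sense.

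### 4.2 Separation between convex Co-OT and covers

**Theorem 4.2** (A logarithmic loss is necessary). *There are absolute constants $\Delta_0,C_0,c_0>0$ and a fixed finite attribute set with the following property. For every sufficiently large $n$, there are two pairs of comparable rank-one ACCs with at most $n$ cells and degree at most $\Delta_0$:*

1. *Hypergraphs $\mathcal X^0,\mathcal X^1$ with*
$$D^{\rm cvx}(\mathcal X^0,\mathcal X^1)\le\frac{C_0}{\log n},\qquad D_{\rm cov}(\mathcal X^0,\mathcal X^1)\ge c_0.$$
*For all fixed channel and rank weights, also $D_{\rm CCWL}(\mathcal X^0,\mathcal X^1)\to0$ as $n\to\infty$.*
2. *Graphs $\mathcal Y^0,\mathcal Y^1$, viewed as vertex–edge complexes, with*
$$D^{\rm cvx}(\mathcal Y^0,\mathcal Y^1)\le\frac{C_0}{\sqrt{\log n}},\qquad D_{\rm cov}(\mathcal Y^0,\mathcal Y^1)\ge c_0.$$

By Proposition 3.3(2), making the first pair CCWL-equivalent takes at least $c_0$ edits per cell, although both distances of (2) tend to zero.

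The construction, in Appendix C, uses a walker who flips a lamp on each edge it crosses in an expander. One step of the walk intertwines a hypergraph with its dual and changes a single lamp. An approximate common cover, in contrast, forces a constant fraction of the lamps to disagree.

Two ideas come from earlier work. Mod-two covers were used in (3) to combine many sparse cuts with non-amenability. The use of a commuting expander to make local agreement global is in the spirit of (12).

**Corollary 4.3** (Polylogarithmic threshold). *Fix $\Delta\ge\Delta_0$ and $0<\varepsilon<c_0$. Let $\delta^*(n)$ be the infimum of $D^{\rm cvx}$ over comparable pairs with at most $n$ cells, degree at most $\Delta$, and $D_{\rm cov}\ge\varepsilon$. Put $J=\lceil36\Delta^4/\varepsilon^2\rceil$. For all sufficiently large $n$,*
$$(\log n)^{-J-1}\le\delta^*(n)\le C_0(\log n)^{-1}.$$
*The lower bound holds for every fixed $\Delta\ge1$ and $\varepsilon>0$.*

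*Proof.* The upper bound is Theorem 4.2. For the lower bound, let $L$ be the least odd integer at least $J\log n$. Equation 5 gives $D_{\rm cov}\le2L^J\delta+2\varepsilon/3$. This is less than $\varepsilon$ when $\delta\le(\log n)^{-J-1}$ and $n$ is large. □

**Corollary 4.4** (Consequence for TNNs). *Let $F$ be a real-valued message-passing TNN with mean readout, of any depth and width. Suppose that $F$ is $K$-Lipschitz for $\mathrm{ed}$ on comparable ACCs of degree at most $\Delta$, of all sizes. Then $|F(\mathcal X)-F(\mathcal Y)|$ is at most $K$ times the bounds of Theorem 4.1, under the assumptions of that theorem.*

*Proof.* For any two covers with equally many sheets,
$$|F(\mathcal X)-F(\mathcal Y)|=|F(\widetilde{\mathcal X})-F(\widetilde{\mathcal Y})|\le K\,\mathrm{ed}(\widetilde{\mathcal X},\widetilde{\mathcal Y}).$$
Take the infimum. □

## 5 Conclusion

On comparable complexes of bounded degree, a sufficiently small value of convex Co-OT yields finite covers that match cell by cell, apart from few edits. The required accuracy is an inverse power of $\log n$, and for large degree bounds no size-independent accuracy suffices. Our sufficient exponent depends on $\Delta$ and $\varepsilon$, while our obstruction has exponent one. Whether $D^{\rm cvx}=o(1/\log n)$ already forces $D_{\rm cov}\to0$ remains open, as does the least degree at which an obstruction exists.

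# Appendix

## A Construction details of the covers

### A.1 Proof of Proposition 3.2

**Removing the excess.** Within each of the four constraint families, distinct constraints involve disjoint sets of entries of $\gamma$. Treat the families in turn, scaling down each violating set until its constraint holds. This removes mass at most $\mathrm{Ex}(S,\gamma)$.

Next average $\gamma(xx',yy')$ with $\gamma(x'x,y'y)$. Reversing both arcs permutes the four families, so feasibility and mass are preserved. We may thus assume that $\gamma$ has no excess and is invariant under this reversal.

**Covers of the incidence graphs.** Fix $s\ge1$. By integrality of bipartite flows, the entries of $sS$ can be rounded up or down to give an integer matrix $\widehat S$ with all row and column sums $s$. Put $\widehat\gamma=\lfloor s\gamma\rfloor$. Create $\widehat S(x,y)$ nodes of type $(x,y)$, each with the common rank of $x$ and $y$.

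For each type, form a bipartite multigraph on $N(x)\sqcup N(y)$ with $\widehat\gamma(xx',yy')$ edges between $x'$ and $y'$. Its degree is at most $\lfloor sS(x,y)\rfloor\le\widehat S(x,y)$. By Kőnig's edge-coloring theorem, it splits into $\widehat S(x,y)$ possibly empty matchings.

Assign one matching to each node of this type, and regard each pair $(x',y')$ in it as a half-edge directed toward type $(x',y')$. By reversal invariance, the half-edges between any two types can be paired. This creates $\|\widehat\gamma\|_1/2$ edges.

Above each edge $xx'$ of $\mathcal X$, these edges form a matching between two fibers of size $s$. Complete each such matching to a perfect one, obtaining a cover $G$ of the incidence graph of $\mathcal X$. Doing the same for $\mathcal Y$ gives a cover $H$ on the same nodes. They differ by at most
$$\langle C^\circ,\widehat S\rangle+s|E_{\mathcal X}|+s|E_{\mathcal Y}|-\|\widehat\gamma\|_1$$
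edits. After division by $sn$, this tends to the required bound as $s\to\infty$.

**Realization as complexes.** Let $R$ be the largest rank. Join each node of rank at least two to two distinct rank-zero nodes by auxiliary edges. In both $G$ and $H$, every node of positive rank now has at least two neighbors of lower rank.

Take a finite cover, of girth greater than $4R$, of the union of $G$, $H$ and the auxiliary edges. Such covers exist by residual finiteness of free groups. Lifting $G$ and $H$ preserves the number of edits per node.

Consider the lift of $G$ together with the auxiliary edges. By the girth condition, the rank-decreasing paths from a node $w$ form a tree $T_w$ of depth at most $R$. Assign to $w$ the set $V(w)$ of rank-zero nodes of $T_w$. We claim that $V(w)\subseteq V(w')$ if and only if $w\in T_{w'}$.

Only the forward implication for $w$ of positive rank needs proof. Choose two members of $V(w)$ below different children of $w$. They are joined in $T_w$ by a path through $w$, and also by a path in $T_{w'}$. Both paths have length at most $2R$, so they coincide. Hence $w\in T_{w'}$.

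The sets $V(w)$ are therefore distinct and form an ACC. Auxiliary edges lower the rank by at least two, so its incidence graph is exactly the lift of $G$. The same argument applies to $H$. □

### A.2 Proof of Proposition 3.3

**Part 1.** Identify two $s$-sheeted covers by a rank-preserving bijection with $a$ attribute edits and $b$ incidence edits. Let $\Pi_{\mathcal X},\Pi_{\mathcal Y}$ be the $n\times sn$ fiber indicator matrices. Then $S=\Pi_{\mathcal X}\Pi_{\mathcal Y}^\top/s$ is rank-preserving and doubly stochastic. The covering property gives
$$A_{\mathcal X}S-SA_{\mathcal Y}=\tfrac1s\,\Pi_{\mathcal X}(A_{\widetilde{\mathcal X}}-A_{\widetilde{\mathcal Y}})\Pi_{\mathcal Y}^\top,$$
whose norm is at most $2b/s$.

Channel sizes are preserved by covering maps. Between the two covers they can differ only at an endpoint of an edited incidence, or at a neighbor of one in $\widetilde{\mathcal X}$. Thus $\langle C,S\rangle\le(a+2(\Delta+1)b)/s$, which proves the claim.

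**Part 2.** Identify the cells of $\mathcal X,\mathcal X'$, and those of $\mathcal Y,\mathcal Y'$, by optimal bijections. In both primed complexes, the stable color $i$ has some number $h_i$ of cells, each with $d_{ij}$ neighbors of color $j$. Counting edges gives $h_id_{ij}=h_jd_{ji}$.

Set $S=1/h_i$ on pairs of cells of color $i$. Set $\gamma=1/(h_id_{ij})$ on pairs of arcs of the primed complexes with colors $(i,j)$. All other entries are zero. There is no excess, and every row and column of $\gamma$ sums to one.

Delete the entries involving an arc absent from the corresponding unprimed complex. Then
$$\|\gamma\|_1\ge|E_{\mathcal X'}|+|E_{\mathcal Y'}|-2|E_{\mathcal X'}\setminus E_{\mathcal X}|-2|E_{\mathcal Y'}\setminus E_{\mathcal Y}|.$$
So $|E_{\mathcal X}|+|E_{\mathcal Y}|-\|\gamma\|_1$ is at most the total number of incidence edits. Also, $\langle C^\circ,S\rangle$ is at most the total number of attribute edits. Apply Proposition 3.2. □

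## B Proof of Rounding (Theorem 4.1)

The right side of equation 5 increases with $n$, so in proving it we take $n$ to be the exact number of cells. Let $S$ attain equation 2, and put
$$\delta_1=\frac{\langle C,S\rangle}{n},\qquad\delta_2=\frac{\|A_{\mathcal X}S-SA_{\mathcal Y}\|_1}{2n},\qquad T=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}.$$
Let $Z$ be the disjoint union of the two incidence graphs, with adjacency matrix $A$ and arc set $\vec E$. Then $\delta=\delta_1+\delta_2$, the matrix $T$ is symmetric and stochastic, and $\|AT-TA\|_1=4n\delta_2$.

### B.1 Lifting the walk to arcs

Define a matrix on $\vec E\times\vec E$, with the convention $0/0=0$, by
$$\Gamma(xx',yy')=\frac{T(x,y)\,T(x',y')}{\max\{(AT)(x',y),\,(TA)(x',y)\}}.$$

**Lemma B.1** (Properties of the lift). *For every $k\ge1$:*

1. *$\Gamma^k(xx',yy')=\Gamma^k(y'y,x'x)$.*
2. *$\sum_{y'}\Gamma^k(xx',yy')\le T^k(x,y)$ and $\sum_x\Gamma^k(xx',yy')\le T^k(x',y')$. In particular, all row and column sums are at most one.*
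3. *$\|\Gamma^k\|_1\ge|\vec E|-2kn\delta_2$.*

*Proof.* For $k=1$, part 1 follows from $(AT)^\top=TA$. It says that $\Gamma$ is conjugate to $\Gamma^\top$ by arc reversal, so it passes to powers.

The first inequality of part 2 holds for $k=1$ because $\sum_{y'\in N(y)}T(x',y')=(TA)(x',y)$. Inductively,
$$\sum_{y'}\Gamma^{k+1}(xx',yy')\le\sum_{uu'\in\vec E}\Gamma^k(xx',uu')\,T(u,y)\le T^{k+1}(x,y).$$
The second inequality follows from the first and part 1.

For fixed $x',y$, summing $\Gamma$ over $x$ and $y'$ gives $\min\{(AT)(x',y),(TA)(x',y)\}$. Both $AT$ and $TA$ have total mass $|\vec E|$. Hence
$$\|\Gamma\|_1=|\vec E|-\tfrac12\|AT-TA\|_1=|\vec E|-2n\delta_2.$$
Finally, $\mathbf 1-\Gamma^k\mathbf 1=\sum_{i<k}\Gamma^i(\mathbf 1-\Gamma\mathbf 1)$, and multiplication by $\Gamma$ does not increase the $\ell_1$ norm. This proves part 3. □

### B.2 A time scale with small excess

Put
$$\mathcal E_k=\sum_{yy'\in\vec E}\ \sum_{x\in Z}\Big(\sum_{x'\in N(x)}\Gamma^k(xx',yy')-T^k(x,y)\Big)_+.$$

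**Lemma B.2** (Small excess). *For some $k\in\{L,L^2,\dots,L^J\}$,*
$$\mathcal E_k\le2n\Delta^2\Big(J^{-1/2}+\sqrt{(\log n)/L}\Big).$$

*Proof.* **A bounded supermartingale.** Fix an arc $yy'$. Let $\zeta_0=y,\zeta_1,\dots$ be the Markov chain with kernel $T$. Define random matrices
$$M_i(u,v)=\frac{\Gamma(\zeta_iu,\ \zeta_{i-1}v)}{T(\zeta_i,\zeta_{i-1})},\qquad u\in N(\zeta_i),\quad v\in N(\zeta_{i-1}).$$
Let $e_{y'}$ be the coordinate vector of $y'$ in $\mathbb R^{N(y)}$, and put $p_k=\mathbf 1^\top M_k\cdots M_1e_{y'}$.

The row sums of each $M_i$ are at most one, so $0\le p_k\le\Delta$. Also $p_0=1$. For $v\in N(\zeta_k)$, symmetry of $T$ gives
$$\mathbb E\big[(\mathbf 1^\top M_{k+1})(v)\mid\zeta_0,\dots,\zeta_k\big]=\sum_{xu\in\vec E}\Gamma(xu,\zeta_kv)\le1.$$
Thus $(p_k)$ is a supermartingale.

Expanding the matrix product shows that
$$\mathbb E[p_k\mathbf 1_{\{\zeta_k=x\}}]=\sum_{x'}\Gamma^k(xx',yy').$$
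The contribution of $yy'$ to $\mathcal E_k$ is therefore $\mathbb E(\mathbb E[p_k\mid\zeta_k]-1)_+$. For any $l<k$ we have $\mathbb Ep_l\le1$, so this contribution is at most
$$\mathbb E|p_k-p_l|+\mathbb E\big|\mathbb E[p_l\mid\zeta_k]-\mathbb Ep_l\big|.\tag{7}$$
We take $k=L^j$ and $l=L^{j-1}$, and average over $1\le j\le J$.

**The first term.** The supermartingale property gives $\mathbb E[(\Delta-p_l)(p_l-p_k)]\ge0$. Consequently,
$$\mathbb E(p_k-p_l)^2\le\mathbb E(\Delta-p_k)^2-\mathbb E(\Delta-p_l)^2.$$
The right sides telescope over $j$ to at most $\Delta^2$. By Cauchy–Schwarz, the average of the first term in equation 7 is at most $\Delta/\sqrt J$.

**The second term.** Let $I_y$ be the mutual information between $(\zeta_1,\dots,\zeta_l)$ and $\zeta_k$ for the chain started at $y$. The variable $p_l$ is a function of $(\zeta_1,\dots,\zeta_l)$ with values in $[0,\Delta]$. By Pinsker's and Jensen's inequalities, the second term is at most $\Delta\sqrt{I_y/2}$.

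Now start the chain uniformly on $Z$, so that it is stationary, and put $h_t=H(\zeta_t\mid\zeta_0)$. Then $h_0=0$. Also $h_t\le\log n$, since $\zeta_0$ determines which complex contains $\zeta_t$.

The increments $h_t-h_{t-1}=I(\zeta_1;\zeta_t\mid\zeta_0)$ are nonincreasing by data processing. Using the Markov property,
$$\frac1{2n}\sum_{y\in Z}I_y=h_k-h_{k-l}\le\frac lk\,h_k\le\frac{\log n}{L}.$$

Each of the $2n$ nodes is the tail of at most $\Delta$ arcs. Summing equation 7 over the arcs and applying Jensen's inequality bounds the average of $\mathcal E_{L^j}$ by the stated quantity. □

### B.3 Completion of the proof

Take $k$ from Lemma B.2. Since $k$ is odd, the $X\times Y$ block $S'$ of $T^k$ is doubly stochastic. It is also rank-preserving. Let $\gamma$ be the corresponding block of $\Gamma^k$.

Each step of the chain started uniformly on $X$ changes the attribute with probability at most $\delta_1$. Hence $\langle C^\circ,S'\rangle\le kn\delta_1$.

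The rows of $\Gamma^k$ indexed by arcs of $\mathcal X$ are supported in $\gamma$. So are the columns indexed by arcs of $\mathcal Y$. Lemma B.1 therefore gives
$$\|\gamma\|_1\ge2\max\{|E_{\mathcal X}|,|E_{\mathcal Y}|\}-2kn\delta_2.$$

The constraints in equation 3 hold by Lemma B.1(2). The excess in the first family of equation 4 is the part of $\mathcal E_k$ coming from arcs of $\mathcal Y$. By Lemma B.1(1), the excess in the second family is the part coming from arcs of $\mathcal X$. Proposition 3.2 now yields
$$D_{\rm cov}\le k\delta_1+2k\delta_2+\mathcal E_k/n,$$
which proves equation 5.

For equation 6, put $\lambda=\log(1/\delta)$ and $\rho=\log(n/\delta)\ge e$. Let $L$ be the least odd integer at least $\rho^2$, so that $L\le\rho^3$. Let $J=\lfloor\lambda/(2\log L)\rfloor$. If $J\ge1$, then
$$L^J\delta\le\sqrt\delta\le\lambda^{-1/2},\qquad J^{-1}\le\frac{12\log\rho}{\lambda},\qquad\frac{\log n}L\le\frac1\lambda.$$
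The claim follows because $4+2\sqrt{12}<11$. If $J=0$, then $(\log\rho)/\lambda>1/6$, and the trivial bound $D_{\rm cov}\le\Delta+1$ suffices. □

## C Proof of Separation (Theorem 4.2)

### C.1 The two pairs of complexes

**The base expander.** We use the following result of (15). Let $p\equiv1\pmod4$ be prime. For every sufficiently large prime $p'\equiv1\pmod{4p}$, the group $Q=\mathrm{PSL}_2(\mathbb F_{p'})$ has a symmetric generating set $\Sigma$ of size $p+1$ whose Cayley adjacency operator has norm at most $2\sqrt p$ on functions of mean zero.

Fix $p=65537$, $d=p+1$ and $\Delta_0=2d$. Write $m=|Q|$, which we take to be large. All implied constants below are absolute.

Let $K$ be the bipartite graph on $U=U_0\sqcup U_1$, where $U_i=Q\times\{i\}$. For each $q\in Q$ and $\sigma\in\Sigma$, it has an edge of color $\sigma$ between $(q,0)$ and $(\sigma q,1)$. Its edge set $E$ has size $dm$.

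Let $P$ be the normalized adjacency operator of $K$, and let $\bar P\phi(u)$ be the mean of $\phi$ on the side opposite to $u$. Then
$$\|P-\bar P\|_{2\to2}\le2\sqrt p/d\le1/64.\tag{8}$$

Choose $\chi:Q\to\{0,1\}$ such that
$$|\{q:\chi(q)\ne\chi(qg)\}|\ge m/12\qquad\text{for every }g\ne1.\tag{9}$$
A random choice works. Indeed, each $g\ne1$ admits at least $m/3$ disjoint pairs $\{q,qg\}$. By Hoeffding's inequality, equation 9 fails for this $g$ with probability at most $e^{-m/24}$, and $me^{-m/24}<1$.

**The lamplighter graph.** Identify subsets of $E$ with vectors in $\mathbb F_2^E$, called *lamp configurations*. Let $\Lambda$ be the graph on $U\times\mathbb F_2^E$ that joins $(u,a)$ to $(u',a+uu')$ for each $uu'\in E$. It is $d$-regular and bipartite, with sides $\Lambda_i=U_i\times\mathbb F_2^E$. We call $u$ the position of the *walker*.

**Vertices and links.** Each complex is built from a set $\Xi$ of states, each carrying a lamp configuration $a(\xi)$.

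- The vertices are the pairs $(\omega,\xi)\in U\times\Xi$. For $\omega=(q,i)$, the attribute consists of $i$, $\chi(q)$, and the $d$ bits of $a(\xi)$ on the edges at $\omega$, ordered by color.
- For $e=\omega\omega'\in E$ and $\xi\in\Xi$, the *link* $(e,\xi)$ is the rank-one cell $\{(\omega,\xi),(\omega',\xi)\}$. Its attribute is the color of $e$.

The remaining rank-one cells, called *moving cells*, all carry one further attribute $*$.

**The hypergraphs $\mathcal X^i$.** Take $\Xi=\Lambda_i$. For $\omega\in U$ and $\xi'\in\Lambda_{1-i}$, the moving cell $(\omega,\xi')$ consists of the vertices $(\omega,\xi)$ with $\xi$ adjacent to $\xi'$ in $\Lambda$.

These sets are distinct. Suppose $(u',a')$ and $(u'',a'')$ have common neighbors with walker positions $u_1\ne u_2$. Then
$$a'+a''=u_1u'+u_1u''=u_2u'+u_2u'',$$
which forces $u'=u''$ and $a'=a''$.

**The graphs $\mathcal Y^i$.** Take $\Xi=\Lambda\times\Lambda$, where $(\xi_0,\xi_1)$ carries the lamps of $\xi_0$. The moving cells are the edges that move $\xi_i$ one step in $\Lambda$ and fix the other coordinates.

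Each pair is comparable and has degree $2d$. Within a pair, channel sizes depend only on whether a cell is a vertex, a link or a moving cell. The logarithm of the number of cells is $\Theta(m)$.

Consecutive admissible primes $p'$ have ratio tending to one, by the prime number theorem in arithmetic progressions. For every large $n$, we can therefore choose $m=\Theta(\log n)$ so that all four complexes have at most $n$ cells.

### C.2 The transport distances are small

**Convex Co-OT for the hypergraphs.** Let $S$ keep the kind and the first coordinate of a cell, and move its state to a uniformly random neighbor in $\Lambda$. This matrix is rank-preserving and doubly stochastic. It intertwines the vertex–link incidences, which act only on the first coordinate.

Let $M$ be the $\Lambda_0\times\Lambda_1$ adjacency matrix. For fixed $\omega$, the incidence matrices between vertices and moving cells are $I_0=M$ in $\mathcal X^0$ and $I_1=M^\top$ in $\mathcal X^1$. The corresponding blocks of $S$ are $S_0=M/d$ and $S_1=M^\top/d$. Thus
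$$I_0S_1=MM^\top/d=S_0I_1,\qquad I_0^\top S_0=M^\top M/d=S_1I_1^\top.$$
The incidence residual is zero.

An attribute changes only at a vertex whose first coordinate lies on the flipped edge. This has probability $2/|U|=1/m$. Hence $D^{\rm cvx}(\mathcal X^0,\mathcal X^1)\le1/m$.

**Convex Co-OT for the graphs.** Now let $I_i$ be the full incidence matrix between vertices and moving cells of $\mathcal Y^i$. The matrix $P_i=I_iI_i^\top/(2d)$ is the lazy walk in the coordinate $\xi_i$. For $t\ge1$, use the doubly stochastic blocks
$$S_0=\frac1t\sum_{j=1}^tP_0^jP_1^{t-j},\qquad S_1=\frac1{2dt}\sum_{j=1}^tI_0^\top P_0^{j-1}P_1^{t-j}I_1$$
on vertices and moving cells. On links, apply the same state transition as on vertices. The link residuals vanish, while
$$I_0S_1=S_0I_1,\qquad I_0^\top S_0-S_1I_1^\top=\tfrac1tI_0^\top(P_0^t-P_1^t).$$

If there are $N$ vertices, the last matrix has norm at most $2dN/t$, and there are $(d+1)N$ cells. At most $t$ lamps of $\xi_0$ are flipped, independently of $\omega$. Hence $D^{\rm cvx}(\mathcal Y^0,\mathcal Y^1)\le1/t+t/m$. Taking $t=\lceil\sqrt m\rceil$ gives at most $3/\sqrt m$.

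**The CCWL distance for the hypergraphs.** Let $x$ and $y$ be cells of the same kind in $\mathcal X^0$ and $\mathcal X^1$. Suppose they have the same first coordinate $o\in U\cup E$, and states $(u,a)$ and $(v,b)$. Let $B_t(o)$ be the set of nodes of $K$ within distance $t$ of $o$, or of an endpoint of $o$ if it is an edge.

We claim that $\kappa_t(x)=\kappa_t(y)$ whenever $u,v\notin B_t(o)$ and $a,b$ agree on all edges meeting $B_t(o)$.

This is immediate for $t=0$. For the induction step, match vertex–link incidences by first coordinate, and match the other incidences arbitrarily. In the first case, the states are unchanged and the new coordinate $o'$ satisfies $B_{t-1}(o')\subseteq B_t(o)$. In the second case, the new walker positions and the flipped edges avoid $B_{t-1}(o)$. The induction hypothesis applies in both cases.

Under the coupling $S$, the condition in the claim fails only if $u\in B_{t+1}(o)$. In either rank, this has probability $O(d^{t+1}/m)$. By equation 1, $d_t(x,y)=0$ whenever the colors $\kappa_{2t+2}$ agree. Hence $D^{(t)}_{\rm CCWL}\to0$ for every fixed $t$.

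Two cells of equal rank in these complexes have the same two empty channels, and their other channels compare cells of equal rank. Equation 1 therefore gives $d_t\le(1-\min_a\alpha_a)^t$ on such pairs. The same bound holds for $D^{(t)}_{\rm CCWL}$, uniformly in $m$. So the supremum over $t$ also tends to zero.

### C.3 Orienting moves between sparse lamp configurations

**Lemma C.1** (Orientation). *To each $u\in U$ and $z\subseteq E$ with $|z|\le2^{-23}|E|$ one can assign a set $\mathrm{Out}(u,z)$ of at most $3d/16$ neighbors of $u$, with the following property. If $z,z'$ both satisfy this size bound, $uu'\in z+z'$, and $|z+z'|\le2$, then*
$$u'\in\mathrm{Out}(u,z)\quad\text{or}\quad u\in\mathrm{Out}(u',z').$$

*Proof.* Let $f_z(u)$ be the fraction of the edges at $u$ that lie in $z$. By equation 8, the map
$$\phi\longmapsto\big(f_z+32(P-\bar P)\phi\big)_+$$
is a $\tfrac12$-contraction of $\ell_2(U)$ with counting measure. Let $\phi_z\ge0$ be its fixed point. Then $\phi_\emptyset=0$ and $\|\phi_z-\phi_{z'}\|_2\le2\|f_z-f_{z'}\|_2$. In particular,
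$$\|\phi_z-\phi_{z'}\|_\infty\le8/d\le1/64\qquad\text{if }|z+z'|\le2.\tag{10}$$

We have $\|f_z\|_2^2\le\sum_uf_z(u)=2|z|/d$. The size bound on $z$ then gives
$$\bar P\phi_z\le\|\phi_z\|_2/\sqrt m\le2\sqrt{2|z|/|E|}\le2^{-10}.$$
By the fixed-point equation,
$$f_z+32P\phi_z\le\phi_z+1/32.\tag{11}$$

Put $\mu=\max\{\phi_z(u),1/32\}$. Include in $\mathrm{Out}(u,z)$ the following neighbors $u'$ of $u$:

- Those with $\phi_z(u')\ge\mu/2$. Equation 11 gives $P\phi_z(u)\le\mu/16$, so there are at most $d/8$.
- If $\phi_z(u)<1/32$, also those with $uu'\in z$. In this case equation 11 gives $f_z(u)\le1/16$, so there are at most $d/16$.

Consider $u,u',z,z'$ as in the statement. If both $\phi_z(u)$ and $\phi_{z'}(u')$ are below $1/32$, the second rule applies at one end, because $uu'$ lies in $z$ or in $z'$.

Otherwise, by symmetry, assume that $\phi_{z'}(u')$ is the larger of the two. Then $\phi_{z'}(u')\ge\mu$. Equation 10 gives $\phi_z(u')\ge\mu-1/64\ge\mu/2$, so the first rule applies. □

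### C.4 Nearby covers force sparse lamp differences

Take covers of the two complexes in either pair, and identify their cells by a bijection with $\varepsilon$ edits per cell. Each cell now projects to both base complexes. Call a cell *clean* if it has the same attribute and the same neighbors in both covers.

Let $V$ be the set of vertices of the first cover. Let $V_0\subseteq V$ consist of those for which every cell within incidence distance two, in that cover, is clean. Each edit spoils at most two cells, the degree is $2d$, and there are $O(|V|)$ cells. Hence
$$|V\setminus V_0|=O(\varepsilon)|V|.$$
For a clean cell $w$ that is a vertex, or a moving cell in the hypergraph pair, let $z(w)\in\mathbb F_2^E$ be the sum of the lamp configurations of its two projections.

**Lemma C.2** (Synchronization). *The set $V_1=\{w\in V_0:|z(w)|\le2^{-24}|E|\}$ satisfies $|V\setminus V_1|=O(\varepsilon)|V|$.*

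*Proof.* The projections of $w\in V_0$ have equal attributes, so they can be written as $((q,i),\xi)$ and $((qg,i),\eta)$. Call $\tau=(g,\xi,\eta)$ the *type* of $w$, and $(q,i)$ its *location*. Let $h_\tau(\omega)$ count the members of $V_0$ with type $\tau$ and location $\omega$, and let $\bar h_\tau$ be the mean of $h_\tau$ over $U$.

Following the link of color $\sigma$ in the first cover is an involution $w\mapsto w^\sigma$ of $V$. For $w\in V_0$, this link has the same color and endpoints in the second cover. In both projections it fixes the state and multiplies the group coordinate on the left by the same element. So if $w^\sigma\in V_0$, it has the same type as $w$. It follows that
$$\sum_\tau\sum_{\omega\omega'\in E}|h_\tau(\omega)-h_\tau(\omega')|\le d\,|V\setminus V_0|.$$

By equation 8, at least $(d/2)|B||U\setminus B|/|U|$ edges leave any set $B\subseteq U$. Integrating over the level sets of a function $h$ gives
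$$\sum_{\omega\omega'\in E}|h(\omega)-h(\omega')|\ge\frac d4\sum_\omega|h(\omega)-\bar h|.$$
Therefore
$$\sum_\tau\sum_\omega|h_\tau(\omega)-\bar h_\tau|\le4|V\setminus V_0|.\tag{12}$$

The function $h_\tau$ vanishes at every location where the two projections would have different attributes. If $g\ne1$, these locations form at least $1/12$ of $U$, by equation 9. If $g=1$, they include all endpoints of the edges in $z=a(\xi)+a(\eta)$, and so form a fraction at least $|z|/|E|$.

In both cases the fraction is at least $|z|/(12|E|)$. Each such location contributes $\bar h_\tau$ to equation 12. Hence
$$\sum_{w\in V_0}\frac{|z(w)|}{|E|}\le48\,|V\setminus V_0|.$$
Markov's inequality completes the proof. □

### C.5 The covering distance is bounded below

We show that $|V_1|\le|V|/2$ for both pairs. Lemma C.2 then forces $\varepsilon\ge c_0$ for an absolute $c_0>0$, whatever the number of sheets. We may assume $2^{-24}|E|\ge2$, so that changing two lamps of $z(w)$, for $w\in V_1$, respects the size bound of Lemma C.1.

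**The hypergraphs.** Let $w\in V_1$ have walker positions $u\in U_0$ and $v\in U_1$ in its two projections. It is incident to $d$ moving cells $w'$, which are the same in both covers. If $w'$ has walker positions $u',v'$, then
$$z(w')=z(w)+uu'+vv'.$$
Since $u\ne v$, the edges $uu'$ and $vv'$ can coincide only when $u'=v$. This excludes at most one of the $d$ incidences at $w$.

Lemma C.1 applies to each remaining incidence. Charge it to $w$ if $u'\in\mathrm{Out}(u,z(w))$, and to $w'$ otherwise. At any cell, distinct incidences of this kind move the first walker to distinct positions. Each cell is therefore charged at most $3d/16$ times. There are $2|V|$ vertices and moving cells in total, so
$$(d-1)|V_1|\le\tfrac{3d}{8}|V|.$$
This gives $|V_1|\le|V|/2$.

**The graphs.** Each $w\in V_1$ lies in $d$ moving edges, which are the same in both covers. Along such an edge $ww'$, the first projection moves the walker of $\xi_0$ from $u$ to a neighbor $u'$. The second projection leaves $\xi_0$ unchanged. Thus $z(w')=z(w)+uu'$.

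There are at least $d|V_1|/2$ such edges. Lemma C.1 charges each to one of its endpoints, with at most $3d/16$ charges per vertex. Hence $|V_1|\le3|V|/8$.

Together with Appendix C.2 and $m=\Theta(\log n)$, this proves Theorem 4.2. □
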